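# Boosting in Closed Loop: The Exact Price of Feedback for Linear Systems with Quadratic Tracking Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study boosting of feedback controllers. The benchmark is the cost a policy would incur on its own trajectory, and the policy class is accessible only through a weak online learner for linear losses. For known stable linear systems with bounded squared-distance tracking costs, we determine the optimal worst-case guarantee up to terms sublinear in the horizon $T$.

Let the benchmark policy have cost $J_\pi$ and loop gain $\rho$, and let the best causal controller have cost $J^*$. Suppose the weak learner handles rollouts of depth $k$, where $k=1$ is the usual weak learner. An efficient booster has cost at most the larger root $J$ of

$$(J-J_\pi)(J-\rho^2J^*)\,(\rho^{-2}+\dots+\rho^{-2k})=J\,(J_\pi-J^*).$$

On each such system, no black-box booster can guarantee less, even with $\exp(T^{0.9})$ calls to the weak learner. For $k=1$ the guarantee extends to committees of policies, and the optimal competitive ratio is $1+\rho^2$. The optimal ratio of excess costs over $J^*$ is then $1/(1-\rho^2)$ if $\rho<1$, and infinite otherwise. When gradients are bounded, the factor $1/(1-\rho^2)$ is also attained on control-affine nonlinear systems with unknown drift.

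## 1 Introduction

Boosting turns a slightly useful learning rule into an accurate one without looking inside the rule [17]. This is attractive in control, where policy classes are large and crude learners for them are easy to build. Agarwal, Brukhim, Hazan and Lu [1] brought boosting to dynamical systems and identified the main obstacle. A controller changes the state, so two controllers cannot simply be compared on the same data.

State enters the problem in two places. Costs depend on past actions, which [1] handle through losses with memory. The *input* of a feedback policy also depends on past actions. The boosting theorems of [1] evaluate the benchmark on the inputs that the booster saw, whereas in control one wants its cost on the trajectory it would have generated itself. The two agree when the inputs do not depend on the actions, and the later version of [1] accordingly works with policies that read only disturbances.

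This paper asks what boosting can guarantee against feedback policies, and committees of them, run in closed loop. Sublinear regret turns out to be impossible in general. For linear systems with quadratic tracking costs we find exactly what is possible. The optimal booster shows its weak learners states that have been moved a short way down the gradient of the cost.

### 1.1 Our contributions

Write $J$ for the cost of the booster and $J_\pi$ for the closed-loop cost of a policy $\pi$. Write $J^*$ for the *floor*, which on a linear system is the cost of the best causal controller. The *loop gain* $\rho$ of $\pi$ bounds how much one pass through the policy and the plant amplifies a change in the state sequence. The *depth* $k$ of a weak learner is the number of such passes it can learn through. Let $\mathcal F$ be the policy class and $\Phi_{\rho,k}(J^*,J_\pi)$ the root described in the abstract.

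The table assumes squared-distance costs, bounded costs and gradients, and a weak learner with a constant edge and sublinear regret. It omits $o(T)$ terms.

| Plant | Depth | Reference class | Guarantee |
|---|---|---|---|
| control-affine, unknown drift | $1$ | $\operatorname{conv}(\mathcal F)$, $\rho<1$ | $J-J^*\le (J_\pi-J^*)/(1-\rho^2)$ |
| known, stable, linear | $1$ | $\operatorname{conv}(\mathcal F)$, any $\rho$ | $J\le\Phi_{\rho,1}(J^*,J_\pi)\le(1+\rho^2)J_\pi$ |
| known, stable, linear | $k$ | $\mathcal F$, any $\rho$ | $J\le\Phi_{\rho,k}(J^*,J_\pi)$ |

One algorithm gives all three rows, and it needs neither $\rho$ nor $J^*$. Theorems 3.4 and 3.5 state its guarantees for general smooth and strongly convex costs.

Theorem 3.6 shows that $\Phi_{\rho,k}$ cannot be improved, for any $\rho$, any $k$, any cost levels and any stable linear system. The bound is unconditional. It applies to all boosters that access the class only through the weak learner and make at most $e^{K}/T$ calls, where the weak learner's regret grows as $\sqrt{KT}$.

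One consequence is a small-gain theorem for boosting. At any fixed depth, a constant-factor guarantee on the excess cost $J-J^*$ is possible if and only if $\rho<1$.

### 1.2 Applications

Section 4 treats three cases: contracting committees on nonlinear systems with unknown drift, Lipschitz state feedback on linear systems, and recurrent prediction of time series. In the last case the algorithm interpolates between teacher forcing and free running, and the lower bound shows that no other black-box training scheme has a better worst-case ratio.

### 1.3 Related work

**Boosting.** Online gradient boosting is due to [5]. It was extended to losses with memory in [1] and to learners with a multiplicative edge in [11]. A single weak learner suffices in the stateless setting when its guarantee holds for adaptive sequences [10, §12.2.1], and Lemma 3.3 adapts that reduction. In these results the benchmark and the booster receive the same inputs. State-feedback policies are boosted in [7], with guarantees that depend on policy completeness and distribution mismatch. We use neither notion.

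**Online control.** Linear feedback policies admit a convex reparametrization by disturbances [2], which leads to learning with memory [3]. For general classes, [6] gives non-constructive minimax bounds. Xu [19] obtains sharp regret on known linear systems by tracking the simulated trajectories of the benchmark policies. That method requires explicit access to the class, which a booster does not have.

**Fixed points and teacher forcing.** Our loop gain is the incremental gain of Zames [20]. The factor $1/(1-\rho^2)$ is classical for projected fixed-point equations [8, 18], and the proof of Theorem 3.4 is an online version of that argument. Mou, Pananjady and Wainwright [15] prove the factor statistically optimal for linear equations observed through samples. Blending a model's state with the target appears in recurrent network training [9, 12] and in adaptive filtering [13]. We are not aware of an earlier form of $\Phi_{\rho,k}$, or of a matching lower bound for boosting.

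## 2 Setting and definitions

**Plants.** In round $t=1,\dots,T$ the controller sees a context $z_t$ and picks $u_t$ in the ball $U=\{u\in\mathbb R^d:|u|\le D\}$. The plant produces the state

$$x_t=\Psi(x,u)_t:=f_t(x_{<t})+\sum_{j=0}^{t-1}M_{t,j}(x_{<t})\,u_{t-j}\in\mathbb R^p.$$

The controller pays $c_t(x_t)$. It then observes $x_t$, $c_t$ and the matrices $M_{t,j}(x_{<t})$, but not the function $f_t$. The data $(z_t,f_t,M_{t,\cdot},c_t)$ form an arbitrary random process that does not react to the actions. A fixed adversarial sequence is a special case.

The plant is *linear* if $x=Mu+w$, where $(Mu)_t=\sum_jM_ju_{t-j}$ is a known convolution and $w$ is part of the data. By a *stable linear system* we mean either of the following.

- The plant $M=I$, which models prediction.
- A system $s_{t+1}=As_t+Bu_t+d_t$ with $A$ of spectral radius below one. Here $x_t=(s_{t+1},u_t)$, and $w$ is the response to the disturbances $d_t$.

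For random sequences put $\langle\xi,\xi'\rangle=\mathbb E\sum_t\xi_t^\top\xi_t'$, with norm $\|\cdot\|$, and $C(\xi)=\mathbb E\sum_tc_t(\xi_t)$. All trajectories and their costs are assumed bounded. The booster's cost is $J=C(x)$.

**Policies.** A policy chooses actions $\pi_t(z_{\le t},\xi_{<t})\in U$ when shown the states $\xi$. We write $\pi(\xi)$ for the resulting sequence. Its *loop map* is

$$\mathcal T_\pi(\xi)=\Psi(\xi,\pi(\xi)).$$

The closed-loop trajectory $x^\pi$ is the unique fixed point of this strictly causal map, and $J_\pi=C(x^\pi)$. The policy has *loop gain at most* $\rho>0$ if, for every realization of the data, $\mathcal T_\pi$ is $\rho$-Lipschitz in the Euclidean norm on $(\mathbb R^p)^T$. A *committee* is a pointwise convex combination of policies.

**The floor.** Call $(\xi,v)$ causal if $\xi_{t-1}$ and $v_t\in\mathbb R^d$ are bounded functions of $z_t$ and the data of earlier rounds. Let $\mathcal S$ be the affine hull of the sequences $\Psi(\xi,v)$ over causal pairs, and let $J^*=\inf_{\mathcal S}C$. Then $0\le J^*\le J_\pi$ for every $\pi$. On a linear plant, $J^*$ is the optimal cost of a causal controller that knows the law of the data and has unconstrained actions.

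**Rollouts.** On a linear plant, given sequences $\xi$ and $\zeta$, define

$$v^1=\pi(\xi),\qquad v^{i+1}=\pi(Mv^i+\zeta).$$

Let $\pi^{[k]}$ map the input $(i,z_{\le t},\xi_{<t},\zeta_{<t})$, with $i\le k$, to $v^i_t$. Let $\mathcal F^{[k]}=\{\pi^{[k]}:\pi\in\mathcal F\}$. The class $\mathcal F^{[1]}$ is just $\mathcal F$, and it makes sense on any plant. If $M=I$ and $\pi$ reads only the last state, then $v^i_t$ comes from running $\pi$ for the last $i$ steps, with offsets $\zeta$ added along the way.

**The value function.** Put $\chi=(\sum_{i=1}^k\rho^{-2i})^{-1}$. For $0\le a\le b$, let $\Phi(a,b)=\Phi_{\rho,k}(a,b)$ be the larger root $\varphi$ of

$$(\varphi-b)(\varphi-\rho^2a)=\chi\,\varphi\,(b-a).\tag{1}$$

The left side minus the right is a monic quadratic that is nonpositive at $b$ and at $\rho^2a$. Hence $\Phi(a,b)\ge\max(b,\rho^2a)$, and $\Phi(a,b)>b$ when $a<b$. The function $\Phi$ is continuous and positively homogeneous.

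## 3 Main results

Along the booster's trajectory write $g_t=\nabla c_t(x_t)$ and $g_{t,j}=M_{t,j}(x_{<t})^\top g_t$. Terms that refer to rounds before the first are omitted throughout.

**Assumption 3.1.** Each $c_t$ is nonnegative, $\alpha$-strongly convex and $\beta$-smooth on $\mathbb R^p$, and we put $\kappa=\beta/\alpha$. For every $t$, we have $\sum_{j<H}|g_{t,j}|\le G$ and $\sum_{j\ge H}|g_{t,j}|\le G/T$.

On a stable linear system with bounded gradients one may take $H=O(\log T)$. Squared-distance costs $|x-r_t|^2$ have $\kappa=1$.

**Assumption 3.2.** There is a deterministic online algorithm $\mathcal A$ with outputs in $U$, an edge $\gamma\in(0,1]$ and the following guarantee. Let $\iota_1,\dots,\iota_T$ be any inputs, and let $\ell_t(v)=\sum_{j<H}\ell_{t,j}^\top v_{t-j}$ be any losses with $\sum_j|\ell_{t,j}|\le1$. Then the outputs $\hat u$ of $\mathcal A$ satisfy

$$\sum_t\ell_t(\hat u)\le\gamma\inf_{\pi\in\mathcal F}\sum_t\ell_t\big(\pi^{[k]}(\iota)\big)+R(T).$$

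For $k=1$ and $\gamma=1$, this is the weak learner of [1], with its guarantee required on every sequence.

---

**Algorithm 1** Loop-Boost

1. **Input:** copies $\mathcal A_{i,l}$ of $\mathcal A$ for $1\le i\le k$ and $0\le l<N$.
2. Set $\tau_l=2l/(\alpha N)$ and $\eta=\sqrt{\ln(kN)/(HT)}$. Let $q_1$ be uniform on the copies.
3. **for** $t=1,\dots,T$ **do**
4. &emsp;Give $\mathcal A_{i,l}$ the input $\big(i,\ z_{\le t},\ (x-\tau_lg)_{<t},\ (w-\tau_lg)_{<t}\big)$ and receive $\hat u^{i,l}_t$.
5. &emsp;Set $\tilde u_t=\gamma^{-1}\sum_{i,l}q_t(i,l)\,\hat u_t^{i,l}$ and play its projection $u_t$ onto $U$.
6. &emsp;Set $o_t=\tilde u_t/|\tilde u_t|$ if $\tilde u_t\notin U$, and $o_t=0$ otherwise.
7. &emsp;Pass to every copy the loss $\ell_t$ with coefficients $\ell_{t,j}=(g_{t,j}+|g_{t,j}|\,o_{t-j})/(2G)$.
8. &emsp;Set $q_{t+1}(i,l)\propto q_t(i,l)\exp(-\eta\,\ell_t(\hat u^{i,l})/D)$.

---

The last entry of the input is used only when $k>1$. The plant is then linear, so the past values of $w=x-Mu$ are known. Put

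$$\varepsilon_T=\frac{2G}{\gamma}\Big(R(T)+2D\sqrt{HT\ln(kN)}\Big)+2GD.$$

**Lemma 3.3.** Let Assumptions 3.1 and 3.2 hold, and suppose that the plant is linear or that $k=N=1$. Let $\pi\in\mathcal F$, or $\pi\in\operatorname{conv}(\mathcal F)$ if $k=1$. Fix $l$, and define

$$p_0=x,\qquad p_{i+1}=\mathcal T_\pi(p_i-\tau_lg).$$

Then $\langle g,x-p_i\rangle\le\varepsilon_T$ for $0\le i\le k$.

*Proof.* The case $i=0$ is trivial. For $i\ge1$, let $v$ be the output of $\pi^{[k]}$ on the inputs given to $\mathcal A_{i,l}$. In both cases of the lemma $p_i=\Psi(x,v)$, so

$$\sum_tg_t^\top(x_t-p_{i,t})=\sum_{t,j}g_{t,j}^\top(u_{t-j}-v_{t-j}).$$

The terms with $j\ge H$ contribute at most $2GD$. Since $v_t\in U$, we have $|\tilde u_t-u_t|\le o_t^\top(\tilde u_t-v_t)$. Hence every vector $a$ satisfies

$$a^\top(u_t-v_t)\le(a+|a|o_t)^\top(\tilde u_t-v_t).$$

The terms with $j<H$ therefore contribute at most $2G\sum_t(\ell_t(\tilde u)-\ell_t(v))$.

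The losses $\ell_t(\hat u^{i,l})$ lie in $[-D,D]$, so exponential weights has regret at most $D(\ln(kN)/\eta+\eta T/2)$, or zero if $kN=1$. One update moves $q_t$ by at most $\eta$ in $\ell_1$. Thus $\ell_t(\gamma\tilde u)$ is within $D\eta(H-1)$ of the $q_t$-average of the copies' losses. Combining these bounds,

$$\sum_t\ell_t(\gamma\tilde u)\le\sum_t\ell_t(\hat u^{i,l})+2D\sqrt{HT\ln(kN)}.$$

By Assumption 3.2, $\sum_t\ell_t(\hat u^{i,l})\le\gamma\sum_t\ell_t(v)+R(T)$. For $k=1$ this extends to committees by linearity. Divide by $\gamma$ and take expectations. ∎

### 3.1 Boosting for Nonlinear Plants

We will use three inequalities. With $\Gamma=\langle g,x-x^\pi\rangle$,

$$J-J_\pi\le\Gamma-\tfrac\alpha2\|x-x^\pi\|^2,\tag{2}$$

$$\|g\|^2\le2\beta J,\tag{3}$$

$$\langle g,\xi-\xi'\rangle^2\le2\beta(J-J^*)\|\xi-\xi'\|^2\qquad(\xi,\xi'\in\mathcal S).\tag{4}$$

Inequality (2) is strong convexity. Inequality (3) follows from $0\le C(x-g/\beta)\le J-\|g\|^2/(2\beta)$. For (4), put $\delta=\xi-\xi'$. Then $x-s\delta\in\mathcal S$ for every real $s$, so $J^*\le J-s\langle g,\delta\rangle+\frac\beta2s^2\|\delta\|^2$. Minimizing over $s$ gives (4). Note that $x^\pi$ and the sequences $p_i$ of Lemma 3.3 belong to $\mathcal S$.

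**Theorem 3.4.** Let Assumptions 3.1 and 3.2 hold, and run Algorithm 1 with $k=N=1$. On any plant of Section 2, every $\pi\in\operatorname{conv}(\mathcal F)$ with loop gain at most $\rho$ satisfies

$$J-J_\pi\le\kappa\rho^2(J-J^*)+\varepsilon_T.$$

In particular, if $\kappa\rho^2<1$, then $J-J^*\le(J_\pi-J^*+\varepsilon_T)/(1-\kappa\rho^2)$.

*Proof.* By Lemma 3.3, inequality (4) and the gain bound,

$$\Gamma\le\varepsilon_T+\langle g,\mathcal T_\pi(x)-\mathcal T_\pi(x^\pi)\rangle\le\varepsilon_T+\rho\sqrt{2\beta(J-J^*)}\,\|x-x^\pi\|.$$

Substitute this in (2) and maximize over the value of $\|x-x^\pi\|$. ∎

### 3.2 Boosting for Linear Plants with Any Loop Gain

If $\pi$ beats the booster, then $-g$ points towards $x^\pi$. Lemma 3.3 says that this remains true when we start from any $p_i$. Each gradient step therefore brings the rollout closer to $x^\pi$ by a definite amount, which offsets the expansion by $\rho$.

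**Theorem 3.5.** Let Assumptions 3.1 and 3.2 hold on a linear plant. Let $\pi\in\mathcal F$, or $\pi\in\operatorname{conv}(\mathcal F)$ if $k=1$, have loop gain at most $\rho$. Then Algorithm 1 satisfies

$$J-J_\pi\le\kappa\Lambda+\frac{4\kappa J}{N}+\varepsilon_T,\qquad\text{where}\qquad\frac1\Lambda=\sum_{i=0}^{k-1}\frac1{\rho^{2i}J}+\frac1{\rho^{2k}(J-J^*)}$$

and $\Lambda=0$ if $J=J^*$. If $\kappa=1$, then

$$J\le\Phi\big(J^*,\ J_\pi+4J/N+\varepsilon_T\big).$$

*Proof.* If $J=J^*$ then $J\le J_\pi$ and both claims hold, so assume $J>J^*$. If $\Gamma\le\varepsilon_T$, the first claim follows from (2). If $\Gamma\ge4\kappa J$, then (2), (3) and Cauchy–Schwarz give $J-J_\pi\le\Gamma-\Gamma^2/(4\kappa J)\le0$.

Otherwise choose $l\in\{0,\dots,N-1\}$ so that $s=4\kappa Jl/N$ satisfies

$$s\le\Gamma-\varepsilon_T\le s+4\kappa J/N.$$

Then $\tau_l=s/(2\beta J)$, and Lemma 3.3 gives $\langle g,p_i-x^\pi\rangle\ge s\ge0$ for $0\le i\le k$. Define $\Delta_i=\|p_i-x^\pi\|^2$. For $i<k$,

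$$\begin{aligned}\Delta_{i+1}&\le\rho^2\|p_i-\tau_lg-x^\pi\|^2&&\text{(by the gain bound)}\\&\le\rho^2\big(\Delta_i-2\tau_ls+2\beta J\tau_l^2\big)&&\text{(by (3))}\\&=\rho^2\Big(\Delta_i-\frac{s^2}{2\beta J}\Big).\end{aligned}$$

By (4), $\Delta_k\ge s^2/(2\beta(J-J^*))$. Unrolling the recursion backwards gives $\Delta_0\ge s^2/(2\beta\Lambda)$. Now (2) yields

$$J-J_\pi\le\varepsilon_T+\frac{4\kappa J}N+s-\frac{s^2}{4\kappa\Lambda}\le\varepsilon_T+\frac{4\kappa J}N+\kappa\Lambda.$$

For the second claim, note that $\sum_{i<k}\rho^{-2i}=\rho^2/\chi$ and $\sum_{i\le k}\rho^{-2i}=1+1/\chi$, with both sums starting at $i=0$. Hence

$$\frac{J-J^*}{\Lambda}=1+\frac{J-\rho^2J^*}{\chi J}.$$

Put $b=J_\pi+4J/N+\varepsilon_T$ and multiply $J-b\le\Lambda$ by this positive quantity. We obtain the equivalent inequality $(J-b)(J-\rho^2J^*)\le\chi J(b-J^*)$, so $J\le\Phi(J^*,b)$. ∎

Take $\kappa=1$, bounded per-round costs, $H=O(\log T)$, $R(T)=o(T)$ and $N=\lceil\sqrt T\rceil$. The guarantee is then $J\le\Phi(J^*,J_\pi)+o(T)$.

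The last step of the proof also shows that $\Phi(J^*,b)$ is the largest $J\ge J^*$ with $J-\Lambda\le b$. Since $\Lambda$ decreases in $J^*$, the function $\Phi$ is nonincreasing in its first argument and nondecreasing in its second.

### 3.3 A Matching Lower Bound

A *black-box booster* is any possibly randomized controller that accesses $\mathcal F$ only through copies of $\mathcal A$. It may start, restart or clone copies, and it may feed them arbitrary inputs and admissible losses. A *call* is one round of one copy. The booster's own computation is unrestricted.

**Theorem 3.6.** Fix a stable linear system, $\rho>0$, $k\ge1$, $0\le a<b$ and $\epsilon>0$. There are constants $D,C_0,T_0$ such that the following holds for all $T\ge T_0$ and $H,K\ge1$. For every black-box booster that makes at most $e^K/T$ calls, there exist

- data with $w=0$ and costs $c_t(x)=|x-r_t|^2$, where $|r_t|\le D$,
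- a class $\mathcal F=\{\pi\}$, where $\pi$ has loop gain at most $\rho$, and
- a weak learner for $\mathcal F^{[k]}$ with $\gamma=1$ and $R(T')\le C_0H\sqrt{KT'}$ for every run length $T'$,

such that

$$J^*\ge(a-\epsilon)T,\qquad J_\pi\le(b+\epsilon)T,\qquad J\ge(\Phi(a,b)-\epsilon)T.$$

The proof is in Appendix A. The hard policy writes a random value into the state and then multiplies it by a secret sign on each pass around the loop. The value becomes correlated with the targets only after $k$ further passes, which is one more than the weak learner can follow. The weak learner is deterministic, so by linearization it also handles Lipschitz convex losses with memory. The theorem therefore covers weak learners for quadratic losses with the same regret rate.

**Corollary 3.7.** Fix a stable linear system, $\rho$ and $k$. Consider bounded squared-distance costs, policies $\pi\in\mathcal F$ of loop gain at most $\rho$, weak learners with $R(T)=o(T)$, and black-box boosters that make at most $\exp(T^{0.9})$ calls.

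1. The smallest $c$ for which $J\le cJ_\pi+o(T)$ can be guaranteed is $1+\chi$. This equals $1+\rho^2$ for $k=1$, equals $1+1/k$ for $\rho=1$, and tends to $\max(1,\rho^2)$ as $k\to\infty$.
2. If $\rho<1$, the smallest $c$ for which $J-J^*\le c(J_\pi-J^*)+o(T)$ can be guaranteed is $1/(1-\rho^{2k})$. If $\rho\ge1$, there is no such $c$.

*Proof.* Apply Theorem 3.5, and Theorem 3.6 with $K=T^{0.9}+\ln T$ and small $\epsilon$. The two constants are then the suprema of $\varphi/b$ and $(\varphi-a)/(b-a)$ over $0\le a<b$, where $\varphi=\Phi(a,b)$. By monotonicity the first is attained at $a=0$, where (1) gives $\varphi=(1+\chi)b$. For the second, (1) gives

$$\frac{\varphi-a}{b-a}=1+\frac{\chi}{1-\rho^2a/\varphi}.$$

If $\rho<1$, this is at most $1+\chi/(1-\rho^2)=1/(1-\rho^{2k})$. As $a\uparrow b$ we have $\varphi\to\max(1,\rho^2)b$. The ratio therefore approaches that bound if $\rho<1$, and diverges if $\rho\ge1$. ∎

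## 4 Boosting for Control and Prediction

**Nonlinear systems with unknown drift.** Consider

$$x_t=f_t(x_{t-1})+B_t(x_{t-1})u_t,\qquad c_t(x)=|x-r_t|^2,$$

with $B_t$ and $r_t$ bounded. Suppose some committee $\pi$ of state-feedback policies has a bounded trajectory and makes every closed-loop transition $\rho$-Lipschitz, with $\rho<1$. Its loop gain is then at most $\rho$. Moreover

$$|x_t-x_t^\pi|\le\rho|x_{t-1}-x^\pi_{t-1}|+2D\|B_t(x_{t-1})\|_{\rm op},$$

so Assumption 3.1 holds with $H=1$. Given the resulting bound $G$, Theorem 3.4 yields

$$J-J^*\le\frac{J_\pi-J^*+\varepsilon_T}{1-\rho^2}.$$

The members of the committee need not be contracting. If the committee attains the floor, the regret is at most $\varepsilon_T/(1-\rho^2)$.

**Linear systems.** A policy that is $L$-Lipschitz in the current state has loop gain at most $L\|M\|_{\rm op}$, where the operator norm is taken on $\ell_2$. Theorem 3.5 applies to it whether or not its closed loop forgets the past. If the loop gain is at most one, then $\Lambda\le J/(k+1)$. The regret is then at most $\kappa J/(k+1)+4\kappa J/N+\varepsilon_T$, for any condition number.

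**Time series.** Let $M=I$ and $c_t(x)=|x-r_t|^2$, and let the contexts contain past observations. A policy is now a recurrent predictor, such as a nonlinear ARMA model. The weak learners are shown

$$x-\tau g=(1-2\tau)x+2\tau r.$$

The choice $\tau=0$ is free running and $\tau=1/2$ is teacher forcing. For $k=1$ and $J^*=0$, the extremal case in the proof of Theorem 3.5 has $2\tau=\rho^2/(1+\rho^2)$. Thus a one-step weak learner suffices to come within a factor $1+\rho^2$ of every free-running committee of gain $\rho$, on every bounded sequence and up to $o(T)$.

## 5 Conclusions

On stable linear systems with quadratic tracking costs, equation (1) gives the exact worst-case value of black-box boosting against feedback policies. Showing the weak learners gradient-shifted states attains it.

Three limitations remain. We have not shown that the bounds for $\kappa>1$ are tight. A weak learner of depth $k>1$ is a stronger assumption than the usual one, and its guarantee does not extend to committees. Finally, the lower bound uses a time-varying policy that the booster cannot inspect, so methods that exploit an explicit class can do better.

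## A Proof of Theorem 3.6

We build a scalar Gaussian process with the required costs, embed it in the plant and mask it with random signs. As in other lower bounds for boosting [5], we then construct a weak learner that meets its guarantee while revealing almost nothing.

### A.1 A scalar Gaussian process

Given $0\le a<b$, put

$$\varphi=\Phi(a,b),\quad\mu=\varphi-b,\quad q=\frac{\mu^2}{\varphi-a},\quad\lambda=\frac\mu\varphi,\quad\omega=\rho^{-2k}q\Big(1-\frac{\rho^2a}\varphi\Big).$$

By the remarks after (1), $\mu>0$ and $\omega\ge0$. Fix $n\ge1$ and take independent centered Gaussians:

- $h_{1-k}$, of variance $\rho^{-2k}q$;
- $h_{2-k},\dots,h_n$, of variance $\omega$;
- $\nu_1,\dots,\nu_n$, of variance $a$.

Set $Z_j=Y_j=0$ for $j\le0$ and $X_{-k}=0$. Define

$$Z_j=\rho(Z_{j-1}-\lambda Y_{j-1})+\rho^kh_{j-k},\qquad Y_j=\frac\mu qZ_j+\nu_j\qquad(1\le j\le n),$$

$$X_j=\rho(X_{j-1}-\lambda Y_{j-1})+h_j\qquad(1-k\le j\le n).\tag{5}$$

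The $Y_j$ will be the targets, and the $X_j$ the states of the policy.

**Lemma A.1.** For $1\le j\le n$, the variable $Y_j$ has variance $\varphi$ and is independent of the collection $\{Y_l:l\ne j\}\cup\{h_l:l>j-k\}$. Moreover $\mathbb E(X_j-Y_j)^2=b$.

*Proof.* Both $Z_j$ and $Y_j$ are linear in $h_{\le j-k}$ and $\nu_{\le j}$. We show by induction that $Z_j$ has variance $q$ and is uncorrelated with $Y_{<j}$. This holds for $Z_1=\rho^kh_{1-k}$.

If it holds for $j$, then $Y_j$ is uncorrelated with $Y_{<j}$, has variance $\mu^2/q+a=\varphi$, and has covariance $\mu$ with $Z_j$. So $Z_j-\lambda Y_j$ is uncorrelated with $Y_{\le j}$ and has variance $q-\mu^2/\varphi=qa/\varphi$. Hence $Z_{j+1}$ is uncorrelated with $Y_{\le j}$ and has variance $\rho^2qa/\varphi+\rho^{2k}\omega=q$. This completes the induction. The independence claim follows because all the variables are jointly Gaussian.

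Induction on (5) gives $X_j=Z_j+\sum_{i=0}^{k-1}\rho^ih_{j-i}$ for $j\ge0$. For $j\ge1$ the sum is independent of $(Z_j,Y_j)$. By (1), its variance is

$$\omega\sum_{i=0}^{k-1}\rho^{2i}=\frac q\chi\Big(1-\frac{\rho^2a}\varphi\Big)=\frac{q(b-a)}\mu.$$

Therefore

$$\mathbb E(X_j-Y_j)^2=\varphi-2\mu+q\Big(1+\frac{b-a}\mu\Big)=\varphi-2\mu+\frac{q(\varphi-a)}\mu=\varphi-\mu=b.\qquad∎$$

### A.2 Embedding scalars in the plant

A controller can react to a target after seeing its first entry. We need a target shape for which such reactions are nearly useless. Divide time into consecutive *segments* of $P$ rounds. For a sequence $m$ supported on the first segment, let $m_j$ be its shift to segment $j$.

**Lemma A.2.** For every stable linear system and every $\delta>0$, there are $P$ and sequences $e$ and $m=Me$, both supported on the first segment, with $\|e\|\le\|m\|=1$ and the following property.

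Let $y_j$ be bounded random scalars adapted to a filtration $(\mathcal G_j)$, indexed by the segments within the horizon. Put

$$r=\sum_jy_jm_j,\qquad V=\sum_j\mathbb E\operatorname{Var}(y_j\mid\mathcal G_{j-1}).$$

Let $u$ be bounded. Suppose that for each $j$, its entries up to and including the first round of segment $j$ are $\mathcal G_{j-1}$-measurable. Then

$$\|Mu-r\|^2\ge V-4\delta\|r\|^2.$$

*Proof.* Regard $M$ as a bounded operator on one-sided $\ell_2$ sequences. It commutes with the shift $\mathsf S$, and $|(Mu)_t|\ge|u_t|$. Hence its range $\mathcal R$ is closed, and $\mathsf S\mathcal R$ is a proper closed subspace of $\mathcal R$. Choose a unit vector $m^\circ\in\mathcal R$ orthogonal to $\mathsf S\mathcal R$.

The responses $Me$ for which both $e$ and $Me$ have finite support are dense in $\mathcal R$. This is clear for $M=I$. For a system $(A,B)$, truncate the input, wait for the state to decay, and then steer the state to zero. The last step needs only a small control, because the state lies in the reachable subspace, on which the system is controllable. So there is such a unit vector $m=Me$ with $\|m-m^\circ\|\le\delta/\|M\|_{\rm op}$. Choose $P$ to cover both supports.

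Since $V\le\|r\|^2$, we may assume $\|Mu-r\|\le\|r\|$. Then $\|u\|\le2\|r\|$. Extend $u$ by zero after time $T$, and put

$$\zeta_j=y_j-\mathbb E[y_j\mid\mathcal G_{j-1}],\qquad\psi=\sum_j\zeta_jm_j,\qquad\psi^\circ=\sum_j\zeta_j\mathsf S^{(j-1)P}m^\circ.$$

The $\zeta_j$ are uncorrelated. Thus $\|\psi\|^2=\langle\psi,r\rangle=V$, and on the infinite horizon $\|\psi-\psi^\circ\|\le\delta\sqrt V/\|M\|_{\rm op}$.

Actions after the first round of segment $j$ produce a response orthogonal to $\mathsf S^{(j-1)P}m^\circ$. The remaining actions are $\mathcal G_{j-1}$-measurable. Hence $\langle\psi^\circ,Mu\rangle=0$ on the infinite horizon, and

$$|\langle\psi,Mu\rangle|\le\delta\sqrt V\|u\|\le2\delta\|r\|^2.$$

Finally, $\|r-Mu\|^2\ge2\langle\psi,r-Mu\rangle-\|\psi\|^2\ge V-4\delta\|r\|^2$. ∎

### A.3 The hard instances

Apply Lemma A.2 with $\delta=\epsilon/(16\Phi(a,b))$. Group the segments into *blocks* of $n+k$, indexed within each block by $j=1-k,\dots,n$. In the $O(1)$ leftover rounds, the contexts, the targets and the policy's actions are zero.

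Each block gets an independent copy of the process of Section A.1, with parameters $(Pa,Pb)$ in place of $(a,b)$. It also gets independent uniform signs $\sigma_j$. For a large integer $L$, let $\operatorname{cl}$ denote clipping to $[-L,L]$, and let $\bar h_j$ be a point of $L^{-1}\mathbb Z\cap[-L,L]$ nearest to $h_j$. Set $D=L$ and

$$y_j=\sigma_j\operatorname{cl}(Y_j),\qquad r=\sum_jy_jm_j,$$

where the sum runs over all segments of all blocks. The context during segment $j$ is $y_{j-1}$, or zero on the first segment of a block.

The *secret* of block $B$ is $\theta_B=(\sigma_j,\bar h_j)_j$, which lies in a fixed finite set $\Theta$. When shown the states $\xi$, the policy plays $s_je_j$ on segment $j$, where

$$s_j=\sigma_j\operatorname{cl}\Big(\rho\,\sigma_{j-1}\big(m_{j-1}\cdot\xi-\lambda z\big)+\bar h_j\Big).\tag{6}$$

Here $z$ is the context in the first round of the segment, and the dot is the Euclidean inner product of sequences. On the first segment of a block, $s_j=\sigma_j\bar h_j$.

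We have $\mathcal T_\pi(\xi)=\sum_js_jm_j$, and the $m_j$ are orthonormal. By Bessel's inequality the loop gain is at most $\rho$.

In closed loop, $m_{j-1}\cdot x^\pi=s_{j-1}$. So $\sigma_js_j$ obeys recursion (5) with clipping and rounding. For fixed $n$, dominated convergence gives $\sigma_js_j\to X_j$ and $\sigma_jy_j\to Y_j$ in $L^2$ as $L\to\infty$. The limiting cost of the first $k$ segments does not depend on $n$. By Lemma A.1 and the homogeneity of $\Phi$, we can therefore fix $n$, and then $L$, so that on each block

$$\begin{aligned}\textstyle\sum_j\mathbb E(s_j-y_j)^2&\le(b+\epsilon/4)\,P(n+k),\\\textstyle\sum_j\mathbb E\operatorname{Var}(y_j\mid\sigma,h,\nu_{<j})&\ge(a-\epsilon/4)\,P(n+k),\\\textstyle\sum_j\mathbb Ey_j^2&\ge(\Phi(a,b)-\epsilon/4)\,P(n+k).\end{aligned}\tag{7}$$

The last sum is also at most $\Phi(a,b)P(n+k)$.

Every input $\iota$ to the weak learner refers, through its length, to a round, and hence to a segment $j$ of a block $B(\iota)$. Inputs for leftover rounds are always answered by zero. The value $\pi^{[k]}(\iota)$ depends on the secrets only through $\theta_{B(\iota)}$. Write $\phi_\vartheta(\iota)$ for this value when that secret equals $\vartheta$.

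**Lemma A.3.** Conditionally on the whole sequence $y$, the secrets of different blocks are independent, and $\mathbb E[\pi^{[k]}(\iota)\mid y]=0$ for all inputs $\iota$.

*Proof.* The first claim holds because the blocks are independent. By (6), each pass of a rollout reaches back one segment. So $\pi^{[k]}(\iota)$ equals $\sigma_j$ times a function of $\sigma_{<j}$ and $(\bar h_l)_{j-k<l\le j}$.

By Lemma A.1, negating both $\sigma_j$ and $Y_j$ preserves the joint law of $\big(\sigma,Y,(h_l)_{l>j-k}\big)$. This also holds for $j\le0$, where $Y_j=0$. The operation leaves $y$ unchanged and negates $\pi^{[k]}(\iota)$. There are only finitely many such symmetries, so almost surely they hold for the conditional law simultaneously. ∎

### A.4 The weak learner

**Lemma A.4.** There is a deterministic algorithm $\mathcal A_0$ that does not depend on the secrets $\theta$, and for each $\theta$ there is a deterministic weak learner $\mathcal A_\theta$ for $\{\pi^{[k]}\}$, with the following properties.

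1. On every sequence, $\mathcal A_\theta$ has $\gamma=1$ and $R(T')\le C_0H\sqrt{KT'}$.
2. For any booster making at most $e^K/T$ calls, the runs with $\mathcal A_\theta$ and with $\mathcal A_0$ coincide with probability at least $1-1/T$.

The probability is over all the variables of Section A.3 and the booster's coins.

*Proof.* Consider the convex set

$$\mathcal K=\Big\{v=(v_B)_B:\ v_B\in\mathbb R^\Theta,\ \ \|v_B\|_1\le1\ \text{for all }B,\ \ \sum_B\|v_B\|_1^2\le2K\Big\}.$$

A point $v\in\mathcal K$ predicts $\sum_\vartheta v_{B(\iota),\vartheta}\,\phi_\vartheta(\iota)$, which lies in $U$. This prediction is linear in $v$, with operator norm at most $D\sqrt{|\Theta|}$. The set $\mathcal K$ lies in the Euclidean ball of radius $\sqrt{2K}$.

Let $\mathcal A_0$ be online gradient descent with memory [3] on $\mathcal K$, with step size $\sqrt{2K/(D^2|\Theta|t)}$ in its $t$-th round. If each loss is evaluated at the current iterate, its regret is at most $3D\sqrt{2K|\Theta|T'}$. Its $t$-th step has length at most $\sqrt{2K/t}$, so memory adds at most $2(H-1)D\sqrt{2K|\Theta|T'}$.

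Say that a run *triggers* when the cumulative loss of $\pi^{[k]}$ is strictly smaller than that of every point of $\mathcal K$. The learner $\mathcal A_\theta$ follows $\mathcal A_0$ through the round of the first trigger and outputs $\pi^{[k]}$ afterwards. Before that round, its regret to $\pi^{[k]}$ is at most the regret of $\mathcal A_0$ to $\mathcal K$. That round and the next $H-1$ add at most $2DH$, and later rounds add nothing. This proves the first property.

Now run the booster with $\mathcal A_0$, and condition on $y$ and the coins. All inputs and losses are then fixed. Consider one call and the run that ends with it. The cumulative loss of $v$ has the form $\sum_{B,\vartheta}Q_{B,\vartheta}v_{B,\vartheta}$, and that of $\pi^{[k]}$ is $\sum_BQ_{B,\theta_B}$.

Put $d_B=\max_\vartheta|Q_{B,\vartheta}|$ and write $-Q_{B,\theta_B}=d_BW_B$, with $W_B=0$ if $d_B=0$. By Lemma A.3 the $W_B$ are independent and centered, and they lie in $[-1,1]$.

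We use a splitting argument from the study of Rademacher sums [14]. For two convex bodies with a common interior point, the support function of the intersection is the infimal convolution of the support functions, and the infimum is attained [16, Corollary 16.4.1]. Hence there is a decomposition $d=d'+d''$ with

$$-\min_{v\in\mathcal K}Q\cdot v=\max\big\{d\cdot\xi:\|\xi\|_\infty\le1,\ \|\xi\|_2\le\sqrt{2K}\big\}=\|d'\|_1+\sqrt{2K}\,\|d''\|_2.$$

A trigger at this call thus implies $\sum_Bd''_BW_B>\sqrt{2K}\,\|d''\|_2$. By Hoeffding's inequality this has probability at most $e^{-K}$. A union bound shows that with probability at least $1-1/T$ no call triggers, and in that case the two runs coincide. ∎

### A.5 Completing the proof

An *instance* is a value of $(\sigma,h)$ in all blocks. It fixes $\pi$, the weak learner $\mathcal A_\theta$ and the law of the data, whose only remaining randomness is $\nu$.

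Conditional expectations of block quantities, given the instance, are bounded and i.i.d. across blocks. By (7) and the law of large numbers, a random instance satisfies the following with probability $1-o(1)$:

$$J_\pi\le(b+\epsilon)T,\qquad V\ge(a-\epsilon/2)T,\qquad\|r\|^2\le2\Phi(a,b)T.$$

Here $V$ refers to the filtration generated by $\nu$. Call such an instance *good*. Every causal action sequence meets the measurability condition of Lemma A.2 for this filtration. So on a good instance

$$J^*\ge V-4\delta\|r\|^2\ge(a-\epsilon)T.$$

Next draw the instance at random and run the booster with $\mathcal A_0$. Its actions through the first round of segment $j$ depend only on its coins and the earlier values of $y$. The $y_j$ are independent and centered. Apply Lemma A.2 with the filtration generated by the coins and $y$. By (7), the booster's expected cost is at least

$$(1-4\delta)\sum_j\mathbb Ey_j^2\ge(\Phi(a,b)-\epsilon/2)T-O(1).$$

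The total cost is always $O(T)$. By Lemma A.4, replacing $\mathcal A_0$ with $\mathcal A_\theta$ changes its expectation by $O(1)$. Instances that are not good contribute $o(T)$. These error terms do not depend on $H$, $K$ or the booster. Hence for $T\ge T_0$, some good instance has $J\ge(\Phi(a,b)-\epsilon)T$. ∎

## B The Limit on Calls Is Necessary

When $\rho<1$, enough calls can remove the gap in Theorem 3.6. We show this for scalar prediction with bounded targets, using the expert construction of [4]. Take $M=I$, $k=H=\gamma=1$ and $R(T')\le C_0\sqrt{KT'}$ for all $T'$. Fix $\epsilon\in(0,1)$.

Define one expert for each list of at most $C_0^2K/\epsilon^2$ rounds, with a sign attached to each round. The expert predicts by showing its own past predictions to a copy of $\mathcal A$. That copy has been trained only on the earlier listed rounds, with the signs as loss coefficients.

Given $\pi\in\mathcal F$, build a list round by round. Include a round exactly when the expert's prediction differs from that of $\pi$ on the same input by more than $\epsilon$, and attach the sign of the difference. A list of length $T'$ built in this way satisfies $\epsilon T'\le R(T')$, so it belongs to one of our experts.

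That expert's trajectory $\xi$ satisfies $\|\xi-\mathcal T_\pi(\xi)\|\le\epsilon\sqrt T$, and therefore $\|\xi-x^\pi\|\le\epsilon\sqrt T/(1-\rho)$. Exponential weights for the squared loss over all the experts then gives

$$J-J_\pi=O\Big(\frac{\epsilon T}{1-\rho}+\frac{K\log T}{\epsilon^2}\Big)$$

with $\exp\big(O(K\epsilon^{-2}\log T)\big)$ calls. In this setting the exponent $K$ in Theorem 3.6 is thus optimal up to a logarithmic factor.
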